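\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Minwise Hashing Without Empty Bins at the Cost of One Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One permutation hashing, due to Li, Owen and Zhang, summarizes a set $S$ by $k$ values in time $O(|S|+k)$. It estimates the resemblance $R$ of two sets without bias, with variance somewhat below the value $R(1-R)/k$ of $k$ independent permutations. Some bins may stay empty, however, and then the estimator is not an inner product. The known remedies either lose accuracy on small sets or need order $k\log k$ additional time.\\

\noindent We introduce \textbf{local route hashing}, which fills every bin in expected time $O(|S|+k)$. Each bin collides with probability exactly $R$, and the fraction of collisions has variance strictly below $R(1-R)/k$ whenever $0<R<1$, for sets of all sizes. If the union has size $f$ with $f/k\to\lambda\in(0,\infty)$, the limiting variance is also strictly below those of one permutation hashing and SuperMinHash.\\

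\noindent We also determine how much any sketch with this collision property can gain. Over a large universe, the best limiting ratio of its variance to $R(1-R)/k$ is $1/2$ for $0<\lambda\le1$, and $1-1/\lambda+e^{2-2\lambda}/2$ for $\lambda\ge1$. For each $\lambda$, this ratio can be approached in linear time.
\end{abstract}

\section{Introduction}

In search and in linear learning, minwise hashing~\cite{BCFM} is useful because its outputs can be compared coordinate by coordinate. This paper studies how fast such outputs can be computed and how accurate they can be.

\subsection{Minwise Hashing and Aligned Sketches}

For nonempty $S_1,S_2\subseteq\Omega=\{0,\dots,D-1\}$, write $f=|S_1\cup S_2|$, $a=|S_1\cap S_2|$ and $R=a/f$. We assume $f\ge2$. An \emph{aligned sketch} of size $k$ is a family of random functions $h_0,\dots,h_{k-1}$ on the nonempty subsets of $\Omega$, with any joint distribution, such that
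\begin{align}\label{eq:aligned}
\PP\left(h_j(S_1)=h_j(S_2)\right)=R\qquad\text{for all } j,\ S_1,\ S_2 .
\end{align}
If $N_{mat}$ counts the matching coordinates, then $\hat R=N_{mat}/k$ is unbiased and is an inner product. We call the ratio of the variance to $R(1-R)/k$ the \emph{variance factor}. Applying $k$ independent permutations gives factor $1$ in time $O(k|S|)$.

\subsection{The Cost of Filling Empty Bins}

Li, Owen and Zhang~\cite{LOZ} send each element to one of $k$ bins and keep the first element of each bin. With $N_{emp}$ the number of bins empty for both sets, their main result (Lemma~6 there) is that $N_{mat}/(k-N_{emp})$ is unbiased, with variance
\begin{align}\label{eq:loz}
R(1-R)\left(\frac{f}{f-1}\,E\left(\frac1{k-N_{emp}}\right)-\frac1{f-1}\right).
\end{align}
The time is $O(|S|+k)$, but empty bins violate (\ref{eq:aligned}).

Fast similarity sketching~\cite{DKT} and SuperMinHash~\cite{Ertl} restore (\ref{eq:aligned}) by letting every element visit further random bins, one per round, until all bins are filled. They keep the variance factor below $1$. Since this is coupon collecting, it takes order $k\log k$ visits for sets of moderate size, and almost all of these visits land in bins that are already full.

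\subsection{Our Proposal: Local Route Hashing}

We keep the rounds and change the way elements move. Each element follows a random route around a circle of $k$ bins, and a bin belongs to its first visitor. The route has jumps at many scales, so that a dyadic window of $2^i$ steps stays within an arc of $A8^i$ bins, where $A$ is a parameter.

These arcs are short enough to save time. Once few bins are empty, most arcs contain none of them, and one lookup discards a whole window. They are also long enough to preserve accuracy. A window visits only a fraction $4^{-i}/A$ of its arc, and we show that all scales together change the variance factor by $O(1/A)$.

\subsection{Summary of the Results}

We work on a word RAM with words of $\Omega(\log(kD))$ bits. Fully random hash functions have unit cost, and so does generating or comparing real arrival times. A set is given as a list of distinct elements. Logarithms are natural.

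\begin{theorem}\label{thm:main}
For every $k\ge2$ there is an aligned sketch of size $k$, computable in expected time $O(|S|+k)$, such that $\Var(\hat R)=v(f;k)\,R(1-R)/k$ and the following hold.
\begin{enumerate}
\item[(a)] For all $f\ge2$, we have $v(f;k)\le1-(1-\epsilon_k)\beta(f;k)<1$. Here $\epsilon_k\le1/2$, $\epsilon_k=O(1/\sqrt{\log k})$, and
\[
\beta(f;k)=\frac{k-1}{f-1}\cdot\frac{1-2(1-\frac1k)^f+(1-\frac2k)^f}{1-(1-\frac2k)^f}\ \ge\ \frac{k-1}{2(k+f-2)} .
\]
In particular, $v(f;k)\le1/2+o(1)$ when $f=o(k)$.
\item[(b)] If $k\to\infty$ and $f/k\to\lambda\in(0,\infty)$, then
\begin{align}\label{eq:anti}
v(f;k)\ \to\ 1-\frac{\tanh\lambda}{\lambda}+\frac{\lambda}{\sinh2\lambda}.
\end{align}
\item[(c)] For an absolute constant $c_0>0$,
\[
\PP\left(|\hat R-R|\ge\delta R\right)\le
\begin{cases}
3\exp\left(-\delta^2kR/3\right), & 0<\delta\le c_0(\log k)^{-5/2},\\
2\exp\left(-\delta^2kR/(9\log k)\right), & 0<\delta\le1 .
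\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:opt}
Let $k\to\infty$ with $f/k\to\lambda\in[0,\infty)$, $f/(\sqrt k\log k)\to\infty$ and $D/(kf^3)\to\infty$. Define
\[
v_*(\lambda)=\begin{cases}1/2,&\lambda\le1,\\ 1-1/\lambda+e^{2-2\lambda}/2,&\lambda\ge1.\end{cases}
\]
For every aligned sketch and every $0<a<f$, some pair of sets with these values of $a$ and $f$ has variance factor at least $v_*(\lambda)-o(1)$. Conversely, for each $\lambda$ and each $\epsilon>0$, an aligned sketch with expected time $O_{\lambda,\epsilon}(|S|+k)$ has factor at most $v_*(\lambda)+\epsilon+o(1)$ on all such pairs.
\end{theorem}

The time in Theorem~\ref{thm:main} is that of reading the input and writing the output. To compare variances, let $f/k\to\lambda\in(0,\infty)$ with $f=o(D)$. The factor in (\ref{eq:loz}) tends to $1/(1-e^{-\lambda})-1/\lambda$. The factor of SuperMinHash~\cite[Eq.~(7)]{Ertl} tends to $1-\tanh(\lambda/2)/\lambda$, which is smaller because $\tanh(\lambda/2)<\lambda/2$. The limit (\ref{eq:anti}) is smaller again, by
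\[
\frac{4\sinh^2(\lambda/2)-\lambda^2}{\lambda\sinh2\lambda}>0 .
\]
Table~\ref{tab} evaluates these formulas.

\begin{table}[h]
\caption{Expected time and limiting variance factor.}\label{tab}
\begin{center}
\begin{tabular}{lllcccc}
\hline\hline
&Aligned&Time&$\lambda=0.5$&$1$&$1.5$&$2$\\\hline
One permutation~\cite{LOZ}&no&$O(|S|+k)$&0.541&0.582&0.621&0.657\\
SuperMinHash~\cite{Ertl}&yes&$O(|S|+k\log^2k)$&0.510&0.538&0.577&0.619\\
Theorem~\ref{thm:main}&yes&$O(|S|+k)$&0.501&0.514&0.546&0.591\\
Optimum $v_*(\lambda)$&yes&&0.500&0.500&0.517&0.568\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Remark:}\ The results have the following limits.
\begin{itemize}
\item The gain in time is asymptotic. Our constants are very large, and we claim no practical speedup. Unlike SuperMinHash, the algorithm reads its input more than once.
\item For larger $\delta$, the exponent in (c) is weaker than that of~\cite{DKT} by a factor of order $\log k$. It is of the same order as what~\cite{DKT} obtains in time $O(|S|+k)$, that is, with $k/\log k$ bins.
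\item We claim no optimality for $f=O(\sqrt k\log k)$. For fixed $f$, the factor of SuperMinHash tends to $(f-1)/(2f-1)$, which is below our bound $1/2$.
\end{itemize}

\subsection{Related Work}

\emph{Densification} fills the empty bins of~\cite{LOZ} from the nonempty ones. The schemes of Shrivastava and Li~\cite{SL1,SL2} borrow from neighboring bins in time $O(|S|+k)$, but for fixed sets their variance does not tend to zero as $k$ grows~\cite{Shr}. Shrivastava~\cite{Shr} removed this defect at a cost of up to $O(k^2)$, and Mai et al.~\cite{Mai} reduced the cost to $O(k\log k)$. Further variants appear in~\cite{LLZ,Jia,COPH}. C-MinHash~\cite{CMH,KHW} reuses one permutation circularly; its variance gain vanishes as $D\to\infty$ with $k$ fixed.

The closest works are those of Dahlgaard, Knudsen and Thorup~\cite{DKT}, who obtain Chernoff bounds in expected time $O(|S|+k\log k)$, and of Ertl~\cite{Ertl}, who obtains an exact variance formula. The idea of one visit per element per round is theirs, and our tail bound adapts the symmetry argument of~\cite{DKT}. Christiani~\cite{Chr} computes $k$ independent minhashes with a $k\log k$ term in the running time. He also computes hash table keys in linear time, but those keys are compared as wholes and do not give $k$ coordinates satisfying (\ref{eq:aligned}). We know of no earlier aligned sketch with time $O(|S|+k)$ and variance $O(1/k)$ for all set sizes.

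We use three further ideas from the literature: antithetic variates~\cite{HM}, the reduction of collision schemes to permutations by Broder and Mitzenmacher~\cite{BM}, and the variance-minimizing couplings of Wang and Wang~\cite{WW}.

\section{The Local Route Scheme}

Each $x\in\Omega$ independently receives a \emph{route} $p_0,p_1,\ldots\in\mathbb Z_k$ and, independently of the route, \emph{times} $\theta_0,\theta_1,\ldots$ At step $s$ it visits bin $p_s$ at time $\theta_s$. Define
\[
\tau_j(x)=\min\{\theta_s(x):p_s(x)=j\},\qquad h_j(S)=\arg\min_{x\in S}\tau_j(x).
\]
We say that $h_j(S)$ \emph{wins} bin $j$. If the winning times are stored, the sketch of a union is obtained by coordinatewise minima.

\subsection{Times and Routes}

A \emph{timing rule} consists of a power of two $g$ and a random vector $(\theta_0,\dots,\theta_{g-1})\in[0,g]^g$ with
\begin{align}\label{eq:timing}
\sum_{s<g}\PP(\theta_s\le t)=t,\qquad 0\le t\le g .
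\end{align}
Steps $lg,\dots,lg+g-1$ form \emph{group} $l$. Their times are an independent copy of this vector, shifted by $lg$. Let $U$ be uniform on $[0,1]$. The \emph{stratified rule}, used in~\cite{DKT,Ertl}, has $g=1$ and $\theta_0=U$. Theorem~\ref{thm:main} uses the \emph{antithetic rule}, with $g=2$ and $(\theta_0,\theta_1)=(U,2-U)$. The rule is always fixed as $k$ grows, and we assume that it can be sampled in constant time.

Let $m$, $w$ and $A$ be the smallest powers of two that are at least $\log k$, $\log\log k$ and $\sqrt{\log k}$, respectively. For $k\ge k_0$, where $k_0$ depends only on $g$,
\begin{align}\label{eq:par}
A\ge8,\qquad \max(g,4)\le w\le m,\qquad Am^3\le k,\qquad Aw^4\le e^w .
\end{align}
A \emph{window} of length $2^i\le m$ is a run of $2^i$ steps that begins at a multiple of $2^i$. A window of length $m$ is an \emph{epoch}. A \textbf{local route} is generated by the following independent choices.
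\begin{itemize}
\item If $m$ divides $s$, then $p_s$ is uniform on $\mathbb Z_k$.
\item Otherwise, let $2^i$ be the largest power of two dividing $s$. Then $p_s=p_{s-2^i}+\xi_s \bmod k$, where the jump $\xi_s$ is uniform on $\{A8^i,\dots,2A8^i-1\}$.
\end{itemize}

\begin{lemma}\label{lem:route}
Local routes have the following properties.
\begin{enumerate}
\item[(a)] A window of length $2^i$ whose first bin is $b$ stays in $b+\{0,\dots,A8^i-1\}$.
\item[(b)] The $m$ bins of an epoch are distinct, and each is uniform. The probability that $n$ elements all miss a given bin in their first $T$ steps is at most $e^{-nT/k}$.
\item[(c)] There are numbers $G_j=G_{-j}\le1/4$ with $\sum_{j\ne0}G_j^2\le70/A$ such that, for all $s<m$ and $j\neq0$,
\[
\sum_{s'<m,\ s'\ne s}\PP(p_{s'}-p_s=j)\le G_j .
\]
\end{enumerate}
\textbf{Proof:}\ See Appendix~\ref{app:route}. $\Box$
\end{lemma}

For comparison, a \emph{uniform route} visits, in each epoch, a fresh uniformly random sequence of $m$ distinct bins. It also satisfies (b).

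In Theorem~\ref{thm:main}, for $2\le k<k_0$, we use uniform routes with $m=2$ and evaluate all steps until no bin is empty. For $n=|S|$, this costs $O(k+n\sum_{T\ge0}\min(1,ke^{-nT/k}))=O(n+k\log k_0)$ in expectation. In the rest of this section, $k\ge k_0$.

\subsection{The Preprocessing Algorithm and Its Cost}

Let $n=|S|$, and let $T_0$ be the smallest power of two that is at least $w\max(1,4k/n)$. Thus
\begin{align}\label{eq:T0}
nT_0/w\le2n+8k .
\end{align}
Each bin records its earliest visit found so far. The algorithm first disposes of the steps $s<T_0$, handling $w$ of them at a time by table lookup.

\begin{lemma}\label{lem:open}
The earliest visit to each bin among the steps $s<T_0$ can be found in expected total time $O(n+k)$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app:open}. $\Box$
\end{lemma}

Next, it puts the elements in buckets according to $p_0(x)$ and lists the empty bins. For $r\ge0$, define
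\[
T_r=2^rT_0,\qquad w_r=\min(4^rw,m),\qquad B_r=Aw_r^3 .
\]
While some bin is empty, stages $r=0,1,\ldots$ treat the steps $T_r\le s<2T_r$ as follows.
\begin{enumerate}
\item For each empty bin $j$, mark $j,j-1,\dots,j-B_r+1$ as \emph{live} for this stage.
\item If $w_r\le T_r$, split each element's steps in the stage into windows of length $w_r$. Compute the first bin of each window, and evaluate the window only if that bin is live.
\item If $w_r>T_r$, all steps of the stage lie in the window $[0,w_r)$. Evaluate them only for the elements in the buckets of live bins.
\item Remove the newly filled bins from the list of empty bins.
\end{enumerate}

\begin{lemma}\label{lem:prune}
These stages produce $h_0(S),\dots,h_{k-1}(S)$ exactly, in expected total time $O(n+k)$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app:prune}. $\Box$
\end{lemma}

The schedule depends on $n$, but the routes and times do not. Sketches of sets of different sizes are therefore comparable.

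\section{Theoretical Analysis of the Local Route Scheme}

\subsection{Expectation and Variance of the Estimator}

For $j\ne0$ and $t,t'\in[0,m]$, let $c_j(t,t')=\PP(\tau_0(x)\le t,\ \tau_j(x)\le t')$. We identify such a function $c$ with its measure on $[0,m]^2$, and define
\begin{align}\label{eq:Q}
\Psi_c(t,t')=1-\frac{t+t'}{k}+c(t,t'),\qquad
Q(c)=\frac{f\int\Psi_c^{f-1}\,dc+\frac2f\left((1-\frac mk)^f-\Psi_c(m,m)^f\right)}{1-\Psi_c(m,m)^f}.
\end{align}

\begin{lemma}\label{lem:var}
With local or uniform routes and any timing rule, the sketch is aligned. In a set of $f$ elements, $Q(c_j)$ is the probability that bins $0$ and $j$ have the same winner. The variance factor is
\begin{align}\label{eq:v}
1+\sum_{j\ne0}\frac{fQ(c_j)-1}{f-1}.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app:var}. $\Box$
\end{lemma}

\subsection{Local Routes versus Uniform Routes}

Let $v_{loc}$ and $v_{uni}$ be the factors for local and uniform routes, with the same $m$ and the same timing rule. The average of the measures $c_j$ over $j$ is the same for both kinds of route. The first-order effects of locality therefore cancel in (\ref{eq:v}), and what remains is controlled by $\sum_jG_j^2$.

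\begin{lemma}\label{lem:compare}
Assume (\ref{eq:par}). For all $f\ge2$ and any timing rule, $|v_{loc}-v_{uni}|\le10^4/A$. For the antithetic rule,
\[
|v_{loc}-v_{uni}|\le\frac{10^4}{A}\,e^{-f/(4k)} .
\]
\textbf{Proof:}\ See Appendix~\ref{app:compare}. $\Box$
\end{lemma}

\begin{lemma}\label{lem:uni}
For the antithetic rule and any even $m\le k$, we have $v_{uni}\le1-\beta(f;k)$. Moreover,
\[
\beta(f;k)\ge\frac{k-1}{2(k+f-2)}\ge\frac1{16}e^{-f/(4k)} .
\]
\textbf{Proof:}\ See Appendix~\ref{app:uni}. $\Box$
\end{lemma}

These two lemmas give Theorem~\ref{thm:main}(a). For $k\ge k_0$, take $\epsilon_k=16\cdot10^4/A$, enlarging $k_0$ so that this is at most $1/2$. For $k<k_0$, take $\epsilon_k=0$.\\

\noindent\textbf{Remark:}\ Table lookup serves only to make $\epsilon_k$ tend to zero. Lemmas~\ref{lem:route}, \ref{lem:prune} and~\ref{lem:compare} remain valid for constant $A$ and $w$ satisfying (\ref{eq:par}). By (\ref{eq:T0}), the steps $s<T_0$ can then be evaluated one by one in linear time.

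\subsection{The Variance When $f$ Is Proportional to $k$}

\begin{lemma}\label{lem:limit}
Fix a timing rule and let $Z_0=\sum_{s<g}e^{-\lambda\theta_s}$. If $k\to\infty$ and $f/k\to\lambda\in(0,\infty)$, then
\begin{align}\label{eq:limit}
v_{loc}\ \to\ \frac12+\frac{\lambda\,\Var(Z_0)}{1-e^{-2\lambda g}} .
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app:limit}. $\Box$
\end{lemma}

For the antithetic rule, $E(Z_0)=(1-e^{-2\lambda})/\lambda$ and $E(Z_0^2)=(1-e^{-4\lambda})/(2\lambda)+2e^{-2\lambda}$. Substituting these into (\ref{eq:limit}) gives Theorem~\ref{thm:main}(b).

\subsection{Tail Probabilities}

\begin{lemma}\label{lem:tail}
For the sketch of Theorem~\ref{thm:main}, the probability $\PP(|\hat R-R|\ge\delta R)$ is at most $2e^{-\delta^2kR/(3m)}$ if $0<\delta\le1$. It is at most $3e^{-\delta^2kR/3}$ if $0<\delta\le m^{-5/2}/50$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app:tail}. $\Box$
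\end{lemma}

Since $m\le3\log k$ for all $k\ge2$, this completes the proof of Theorem~\ref{thm:main}.

\section{The Smallest Possible Variance}

By (\ref{eq:limit}), no timing rule has a limiting factor below $1/2$. A similar decomposition of the variance holds, as an inequality, for every aligned sketch, whatever its running time.

\begin{lemma}\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:opt}, for every aligned sketch and every $0<a<f$, some pair of sets with these values of $a$ and $f$ has variance factor at least $v_*(\lambda)-o(1)$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app:lower}. $\Box$
\end{lemma}

To match this bound, we choose the times so that $Z_0$ is as nearly constant as possible.

\begin{lemma}\label{lem:tuned}
For all $\lambda>0$ and $\epsilon>0$, there is a timing rule, which can be sampled in constant time, for which the limit in (\ref{eq:limit}) is at most $v_*(\lambda)+\epsilon$.

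\noindent\textbf{Proof:}\ See Appendix~\ref{app:tuned}. $\Box$
\end{lemma}

Together with Lemmas~\ref{lem:open}, \ref{lem:prune} and~\ref{lem:limit}, and with Theorem~\ref{thm:main}(a) for $\lambda=0$, these lemmas prove Theorem~\ref{thm:opt}. A rule tuned to one $\lambda$ gives an aligned sketch for sets of all sizes, but we claim the uniform variance bound of Theorem~\ref{thm:main}(a) only for the antithetic rule.

\section{Conclusion}

The empty bins of one permutation hashing can be removed while keeping both its linear running time and its advantage in variance over independent permutations. When the union size is proportional to $k$, linear time suffices to approach the best variance of any aligned sketch. We leave open whether linear time is compatible with full Chernoff bounds for all deviations.

\appendix

\section{Proof of Lemma~\ref{lem:route}}\label{app:route}

Add the jumps as integers, before reducing modulo $k$. In a window of length $2^i$, the offset of a bin from the first bin is a sum of at most one jump from each level $0,\dots,i-1$. It therefore lies in $[0,\frac27A8^i)$, which proves (a).

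Let $s<s'<m$, and let $i$ be the highest binary digit in which they differ. They lie in the two halves of a window of length $2^{i+1}$, beginning at some step $s_0$. Hence
\[
p_{s'}-p_s=\xi_{s_0+2^i}+o'-o,
\]
where $o$ and $o'$ are the offsets within the two halves. This integer lies in $(0,3A8^i)$, and $3A8^i\le3Am^3/8<k$. So the bins of an epoch are distinct. Each is uniform because $p_0$ is. If $T=qm+T'$ with $0\le T'<m$, one element misses a given bin with probability $(1-m/k)^q(1-T'/k)\le e^{-T/k}$. This proves (b).

The jump $\xi_{s_0+2^i}$ is independent of $(o,o')$, so each value of the difference has probability at most $1/(A8^i)$. For each $s$, exactly $2^i$ steps $s'$ have $i$ as the highest digit differing from $s$. With $|j|$ the circular distance from $0$, we may thus take
\[
G_j=\sum_{i:\,2^i<m}\frac{1\{|j|<3A8^i\}}{A4^i}\le\frac4{3A}\le\frac14 .
\]
The triangle inequality in $\ell_2$ gives
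\[
\Big(\sum_jG_j^2\Big)^{1/2}\le\sum_{i\ge0}\frac{\sqrt{6A8^i}}{A4^i}=(2+\sqrt2)\sqrt{6/A}\le\sqrt{70/A}.
\]

\section{Proof of Lemma~\ref{lem:open}}\label{app:open}

If $s$ is a multiple of $2^i$ but not of $m$, then $p_s$ is defined from an earlier step that is also a multiple of $2^i$. Thus the first bins of successive windows of any one length can be computed in constant time each. We use this here and in Appendix~\ref{app:prune}.

The $w-1$ interior jumps of a window of length $w$ are determined by $O(w^2)$ random bits, because their ranges are powers of two not exceeding $Aw^3\le e^w$. We take these bits from a single hash value. The \emph{pattern} of the window beginning at $s_0$ is a string of $Aw^3$ fields, of $w$ bits each. For each step $s$ of the window, field $p_s-p_{s_0}$ holds the relative group number $1+\lfloor(s-s_0)/g\rfloor\le w$. All other fields hold $w+1$.

These strings have $O(Aw^4)=o(\log k)$ bits. In time $k^{o(1)}$ we can therefore tabulate the following operations: finding the pattern from the random bits; finding the step from the random bits and an offset; taking the fieldwise minimum of two strings; and listing the fields in which two strings hold the same value in $\{1,\dots,w\}$.

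Keep a packed circular array of $k$ fields, initially all $w+1$. Any $Aw^3$ consecutive fields can be read or written in constant time. For $s_0=0,w,\dots,T_0-w$, do the following.
\begin{enumerate}
\item For each $x\in S$, replace the segment starting at $p_{s_0}(x)$ by its fieldwise minimum with the pattern of $x$.
\item For each $x\in S$, list the fields in which that segment and the pattern hold the same value in $\{1,\dots,w\}$. For each listed visit, compute its time and update the record of its bin.
\item Set the fields of the listed bins to $0$.
\end{enumerate}
A visit is listed exactly when it belongs to the first group in which its bin is visited. The earliest visit is among these, so the records are correct.

By (\ref{eq:T0}), the cost is $O(n+k)$ plus a constant per listed visit. Given that a bin is unvisited before group $l$, the elements visit it during that group independently, each with probability $\pi=g/(k-(lg\bmod m))\le2g/k$. A binomial $(n,\pi)$ variable conditioned to be positive has mean at most $1+n\pi$, as one sees by conditioning on its first success. Hence at most $k+2gn$ visits are listed in expectation.

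\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

Each $T_r$ is a multiple of $g$. Steps before $T_r$ have times at most $T_r$, and the others have times at least $T_r$, so a bin filled before stage $r$ has its final winner. By Lemma~\ref{lem:route}(a), a window of length $w_r$ that visits an empty bin has a live first bin. No relevant visit is skipped, and the output is correct.

Put $L_r=nT_r/k\ge4w2^r$. Since $Aw^4\le e^w$ and $L_r/2\ge w+2^r$,
\begin{align}\label{eq:decay}
B_re^{-L_r/2}\le64^rAw^3e^{-L_r/2}\le64^re^{-2^r}/w .
\end{align}
Apart from $O(n+k)$ initialization, there are three costs.

\emph{Marking.} We use the stage number as the mark, so marks are never erased. In expectation, at most $ke^{-L_r}$ bins are empty at the start of stage $r$. Marking, listing the live bins, and updating the list of empty bins thus cost $O(kB_re^{-L_r})$. By (\ref{eq:decay}), the sum over $r$ is $O(k)$.

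\emph{Computing first bins.} This is done only when $w_r\le T_r$. Even if we restart from step $0$, the cost is of order
\[
\frac{nT_r}{w_r}\le2^{-r}\frac{nT_0}{w}+\frac{kL_r}{m}.
\]
The first terms sum to $O(n+k)$ by (\ref{eq:T0}). Stage $r$ is reached with probability at most $\min(1,ke^{-L_r})$. Since $L_r$ doubles at each stage, splitting the sum at $L_r=2\log k$ gives
\[
\sum_rL_r\min(1,ke^{-L_r})\le4\log k+\sum_rL_re^{-L_r/2}=O(\log k).
\]
As $m\ge\log k$, the second terms contribute $O(k)$ in expectation.

\emph{Evaluating windows.} Suppose $n\ge2$, and condition on the route of $x$. A window of $x$ has a live first bin only if one of $B_r$ specified bins is missed by the other $n-1$ elements in their first $T_r$ steps. This has probability at most $B_re^{-(n-1)T_r/k}\le B_re^{-L_r/2}$. If $n=1$, then $m$ divides $T_r$, so the window is independent of the steps before $T_r$, and the same bound holds.

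An evaluated window costs $O(w_r)$ when $w_r\le T_r$, and an evaluated element costs $O(T_r)$ otherwise. In both cases the expected cost of the stage is of order
\[
nT_rB_re^{-L_r/2}\le\frac{nT_0}{w}\,128^re^{-2^r}.
\]
The sum over $r$ is $O(n+k)$.

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

The vectors $(\tau_j(x))_j$ are i.i.d.\ over $x$. Their coordinates are almost surely finite and, by (\ref{eq:timing}), have no atoms. Bin $j$ matches exactly when its winner in $S_1\cup S_2$ lies in $S_1\cap S_2$. That winner is uniform, which gives (\ref{eq:aligned}).

Suppose two bins have the same winner with probability $Q$. By exchangeability of the elements, the covariance of their match indicators is
\[
QR+(1-Q)R\,\frac{a-1}{f-1}-R^2=R(1-R)\,\frac{fQ-1}{f-1}.
\]
Summing over pairs of bins and using rotation invariance gives (\ref{eq:v}), once $Q$ is identified.

By (\ref{eq:timing}) and Lemma~\ref{lem:route}(b), $\PP(\tau_j(x)\le t)=t/k$ for $t\le m$. So, for $c=c_j$, we have $\Psi_c(t,t')=\PP(\tau_0(x)>t,\ \tau_j(x)>t')$. Consider one epoch that begins with both bins empty.
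\begin{itemize}
\item Neither bin is visited with probability $\Psi_c(m,m)^f$. The process then starts afresh.
\item One element wins both bins in this epoch with probability $f\int\Psi_c^{f-1}dc$.
\item Exactly one bin is visited with probability $2((1-m/k)^f-\Psi_c(m,m)^f)$. The other is then decided by later epochs, and has the same winner with probability $1/f$.
\end{itemize}
In the remaining case the winners differ. Solving the resulting linear equation for $Q$ gives (\ref{eq:Q}).

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Since $p_0$ is uniform and independent of the jumps, local routes have
\[
c_j(t,t')=\frac1k\sum_{s\ne s'}\PP(p_{s'}-p_s=j)\,\PP(\theta_s\le t,\ \theta_{s'}\le t'),
\]
where $s,s'<m$. For uniform routes, every $j\ne0$ gives the same measure
\begin{align}\label{eq:cbar}
\bar c(t,t')=\frac1{k(k-1)}\sum_{s\ne s'}\PP(\theta_s\le t,\ \theta_{s'}\le t').
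\end{align}
The bins of an epoch are distinct, so $\sum_{j\ne0}c_j=(k-1)\bar c$. By (\ref{eq:timing}) and Lemma~\ref{lem:route}(c), both marginals of $c_j$ have density at most $G_j/k$. The same holds for $\bar c$ with $\bar G=(m-1)/(k-1)$. Here $\bar G\le1/4$ and $(k-1)\bar G^2\le m^2/k\le1/A$.

All these measures are supported on $t+t'\ge d$, where we take $d=2$ for the antithetic rule and $d=0$ in general. Write $\rho=f/k$.

Let $c\neq0$ be one of the measures, with marginal densities at most $G/k$, where $G\le1/4$. Formula (\ref{eq:Q}) defines $Q(zc)$ as a rational function of a complex variable $z$. We claim that
\begin{align}\label{eq:disc}
|Q(zc)|\le M:=8e^{-\rho d/8}\qquad\text{for }|z|\le\frac1{2G}.
\end{align}
On this disc, $|zc(t,t')|\le\min(t,t')/(2k)\le(t+t')/(4k)$. Since $2m\le k$, it follows that
\[
|\Psi_{zc}(t,t')|\le1-\frac{3(t+t')}{4k}.
\]
Put $y=\rho m/4$. The denominator of $Q(zc)$ has modulus at least $1-e^{-6y}\ge1-e^{-y}$. On the support of $c$, using $f-1\ge f/2$, we have
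\[
|\Psi_{zc}|^{f-1}\le e^{-3\rho(t+t')/8}\le e^{-\rho d/8}e^{-\rho t/4}.
\]
So the first term of the numerator has modulus at most
\[
\frac f{2G}\cdot\frac Gk\,e^{-\rho d/8}\int_0^me^{-\rho t/4}dt=2e^{-\rho d/8}(1-e^{-y}).
\]
For the second term, the numbers $1-m/k$ and $\Psi_{zc}(m,m)$ have modulus at most $1-m/k$ and differ by at most $3m/(2k)$. The modulus of that term is therefore at most
\[
\frac{3m}k\left(1-\frac mk\right)^{f-1}\le6ye^{-2y}\le6e^{-y}(1-e^{-y})\le6e^{-\rho d/8}(1-e^{-y}).
\]
This proves (\ref{eq:disc}).

By Cauchy's estimate, the coefficient of $z^l$ in $Q(zc)$ has modulus at most $M(2G)^l$. Let $\Lambda(c)$ be the coefficient of $z$. Summing the series at $z=1$, with $2G\le1/2$, gives
\[
|Q(c)-Q(0)-\Lambda(c)|\le8MG^2 .
\]
This also holds trivially for $c=0$. Differentiating (\ref{eq:Q}) shows that $\Lambda(c)$ is a linear combination of $\int\Psi_0^{f-1}dc$ and $c(m,m)$, with coefficients that do not depend on $c$. Hence $\sum_{j\ne0}\Lambda(c_j)=(k-1)\Lambda(\bar c)$. The constant and linear terms cancel in (\ref{eq:v}), and
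\[
|v_{loc}-v_{uni}|\le\frac f{f-1}\cdot8M\Big(\sum_{j\ne0}G_j^2+(k-1)\bar G^2\Big)\le\frac{2\cdot64\cdot71}{A}\,e^{-\rho d/8}\le\frac{10^4}Ae^{-\rho d/8}.
\]

\section{Proof of Lemma~\ref{lem:uni}}\label{app:uni}

First use uniform routes with the stratified rule. Let $\sigma_0$ and $\sigma_j$ be the first steps at which any of the $f$ elements visits bins $0$ and $j$. If $\sigma_0=\sigma_j$, the winners differ. If $\sigma_0<\sigma_j$, condition on everything through step $\sigma_0$. No element has visited $j$, so their arrival times at $j$ are still i.i.d., and the winner of $j$ is uniform. The case $\sigma_j<\sigma_0$ is symmetric. Thus $Q=\PP(\sigma_0\ne\sigma_j)/f$, and by (\ref{eq:v}) the factor is
\[
1-\frac{k-1}{f-1}\,\PP(\sigma_0=\sigma_j).
\]

Suppose both bins are empty before step $s$. The number $N$ of visits to them at that step is binomial $(f,2/\kappa)$, where $\kappa=k-(s\bmod m)\le k$. Given $N\ge1$, both bins are visited with probability
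\[
\eta(\kappa)=E\left(1-2^{1-N}\mid N\ge1\right)=\frac{1-2(1-\frac1\kappa)^f+(1-\frac2\kappa)^f}{1-(1-\frac2\kappa)^f}.
\]
Binomial laws have monotone likelihood ratios in the success probability, also after conditioning on $N\ge1$. Hence $\eta(\kappa)\ge\eta(k)$. It follows that $\PP(\sigma_0=\sigma_j)\ge\eta(k)$, and the factor is at most $1-\beta(f;k)$.

Now let $c$ and $c'$ be the measure (\ref{eq:cbar}) for the stratified and the antithetic rule, respectively. Under both rules, $\theta_s$ is uniform on $[s,s+1]$. Under the antithetic rule, two distinct times are either independent or decreasing functions of each other. So $c'(t,t')\le c(t,t')$ everywhere, with equality at $(m,m)$. Let $(Y,Y')$ be the earliest arrival times at the two bins among $f-1$ elements with stratified times. Their joint survival function on $[0,m]^2$ is $\Psi_c^{f-1}$. By Fubini's theorem,
\[
\int\Psi_{c'}^{f-1}dc'\le\int\Psi_c^{f-1}dc'=E\,c'(Y\wedge m,Y'\wedge m)\le E\,c(Y\wedge m,Y'\wedge m)=\int\Psi_c^{f-1}dc .
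\]
Thus $Q(c')\le Q(c)$, which proves the first claim.

Finally, let $y=(f-1)/(k-1)$. For $N$ binomial $(f,2/k)$, we have $\PP(N\ge2)\ge y\,\PP(N=1)$. Hence $\eta(k)\ge\frac12\PP(N\ge2\mid N\ge1)\ge y/(2(1+y))$, and $\beta=\eta(k)/y\ge1/(2(1+y))$. The last inequality of the lemma follows from $1+y\le1+2f/k\le8e^{f/(4k)}$.

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Since $A\to\infty$, Lemma~\ref{lem:compare} lets us work with uniform routes. Since $m\to\infty$, we have $\Psi_{\bar c}(m,m)^f\le(1-m/k)^f\to0$. By (\ref{eq:Q}) and (\ref{eq:cbar}),
\[
(k-1)Q(\bar c)=(1+o(1))\,\frac fk\,E\sum_{s\ne s';\ s,s'<m}\Psi_{\bar c}(\theta_s,\theta_{s'})^{f-1}+o(1).
\]
Because $\bar c\le m^2/(k(k-1))=o(1/k)$, we have $\Psi_{\bar c}(t,t')^{f-1}\to e^{-\lambda(t+t')}$. Also $\Psi_{\bar c}(t,t')\le1-\max(t,t')/k$, so this power is at most $e^{-\lambda(t+t')/4}$ for large $k$. As $\theta_s\ge s-g$, dominated convergence applies.

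Let $Z=\sum_{s\ge0}e^{-\lambda\theta_s}$. By (\ref{eq:timing}), $E(Z)=1/\lambda$ and $E\sum_se^{-2\lambda\theta_s}=1/(2\lambda)$. Hence $(k-1)Q(\bar c)\to\lambda E(Z^2)-1/2$, and (\ref{eq:v}) gives
\[
v_{uni}\ \to\ \frac12+\lambda E(Z^2)-\frac1\lambda=\frac12+\lambda\Var(Z).
\]
The groups are independent, so $\Var(Z)=\Var(Z_0)/(1-e^{-2\lambda g})$.

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We may assume $0<a<f$. For $x\in S_1\cup S_2$, let $W_{x,q}\in[0,m]$ be the number of bins that $x$ wins during epoch $q$. Let $\bar W_q$ be its average over $x$, and put $V=\sum_{x,q}(W_{x,q}-\bar W_q)^2$.

The routes and times are i.i.d.\ over the pairs $(x,q)$, up to the shift in time. Relabeling the elements at random, separately in each epoch, therefore preserves their law. So $N_{mat}$ is distributed as $\sum_q\sum_{x\in I_q}W_{x,q}$, where the $I_q$ are uniform $a$-subsets, independent of each other and of $W$. Given $W$, this sum has mean $kR$ and variance $R(1-R)fV/(f-1)$. Theorem~\ref{thm:main}(a) then implies $E(V)\le k$.

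The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement~\cite[Theorem~4]{Hoe}. Given $W$, sampling with replacement yields independent terms in $[0,m]$, with total mean $kR$ and total variance $RV$. The Chernoff bound gives the first claim, and Bernstein's bound gives
\begin{align}\label{eq:bern}
\PP\left(|\hat R-R|\ge\delta R\right)\le2\exp\left(-\frac{\delta^2kR}{5/2+2m\delta/3}\right)+\PP\left(V>\frac{5k}4\right).
\end{align}

For the last term we use the bounded differences inequality~\cite{McD}. If a function of $J$ independent variables changes by at most $\Delta$ when one variable changes, it exceeds its mean by $z$ with probability at most $\exp(-2z^2/(J\Delta^2))$. Put $L=\log(24m)\le2m$.

\emph{Case $f\le kL$.} Consider the first $\lceil kL/(fm)\rceil$ epochs, which contain at most $2kL$ pairs $(x,q)$. Let $V'$ be their contribution to $V$, and let $N$ be the number of bins they leave empty. Then $V\le V'+mN$ and $E(V'+mN)\le k+mke^{-L}=25k/24$.

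Changing the route and times of one pair affects at most $2m$ bins, so it changes the array of wins in these epochs by at most $4m$ in $\ell_1$. The partial derivatives $2(W_{x,q}-\bar W_q)$ of $V'$ are bounded by $2m$. Hence $V'+mN$ changes by at most $10m^2$. Taking $z=k/5$ gives $\PP(V>5k/4)\le\exp(-k/(2500Lm^4))$.

\emph{Case $f>kL$.} Fix $\lceil kL\rceil$ of the elements, and let $N$ count the bins that they all miss at step $0$. Under the antithetic rule, step $0$ precedes all other steps, so at most $N$ bins are won at later steps. Each element wins at most one bin at step $0$. Therefore $V\le\sum W_{x,q}^2\le k+2mN$. Here $E(2mN)\le k/12$, and one element changes $2mN$ by at most $2m$. Taking $z=k/6$ gives $\PP(V>5k/4)\le\exp(-k/(144Lm^2))$.

In both cases the bound is at most $\exp(-k/(5000m^5))$. For $\delta\le m^{-5/2}/50$, this is at most $e^{-\delta^2kR/3}$, and the denominator in (\ref{eq:bern}) is at most $3$. The second claim follows.

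\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\emph{Reduction to permutations.} This step follows~\cite{BM}. Fix one coordinate $h$. By (\ref{eq:aligned}), the values $h(\{x\})$ are almost surely distinct, and $h(S)=h(\{x\})$ has probability $1/|S|$ for each $x\in S$. So almost surely this equality holds for exactly one element $\phi(S)\in S$. For nonempty $S'\subseteq S$, the event $\phi(S)=\phi(S')$ is contained in the event $\phi(S)\in S'$, and both have probability $|S'|/|S|$. They therefore agree almost surely. Order $\Omega$ by repeatedly removing $\phi$ of the remaining set. Then $\phi(S)$ is the first element of $S$ in this order, and two sets collide exactly when they have the same first element.

It now suffices to fix any permutations $\pi_0,\dots,\pi_{k-1}$ of $\Omega$ and to bound, uniformly in them, the mean squared error for a random pair of sets. Let $S_1$ be a uniform $f$-subset of $\Omega$, and let $S_2$ be a uniform $a$-subset of $S_1$. Let $W$ be the number of coordinates won in $S_1$ by a uniformly chosen element of $S_1$. With $\rho=f/k$, the variance formula for sampling without replacement gives
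\[
\bar v:=\frac{E(N_{mat}-kR)^2}{kR(1-R)}=\frac{f^2}{k(f-1)}\Var(W)\ge\rho\Var(W).
\]

\emph{Passing to independent points.} Draw $x_1,\dots,x_f$ uniformly from $\Omega$ and $\omega_1,\dots,\omega_f$ uniformly from $[0,1]$, all independently. The vectors $((\pi_j(x_l)+\omega_l)/D)_j$, for $l=1,\dots,f$, are i.i.d., and each coordinate is uniform on $[0,1]$. Let $u=(u_j)$ be the first vector, and let $W'$ count the coordinates in which it is the smallest. Given that the $x_l$ are distinct, $W'$ has the law of $W$. Both variables have mean $k/f$ and lie in $[0,k]$. Hence
\[
\bar v\ge\rho\Var(W')-\rho k^2\frac{f^2}{2D}=\rho\Var(W')-o(1).
\]

\emph{Decomposing the variance.} Given $u$, coordinate $j$ is won with probability $P_j=(1-u_j)^{f-1}$. By the union bound, two distinct coordinates $i,j$ are both won with probability at least
\[
(1-u_i-u_j)_+^{f-1}\ge P_iP_j-(f-1)u_iu_j\left((1-u_i)(1-u_j)\right)^{f-2}.
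\]
Let $Z=\sum_jP_j$ and $Y=\sum_ju_j(1-u_j)^{f-2}$. Then $E(Z)=1/\rho$, and the law of total variance gives
\[
\Var(W')\ge\Var(Z)+\sum_jE\left(P_j(1-P_j)\right)-fE(Y^2)=\Var(Z)+\frac kf-\frac k{2f-1}-fE(Y^2).
\]
Put $L=4\log(kf)$. For large $k$ we have $f\ge4$ and $L/f\le1/2$. Splitting the terms of $Y$ according to whether $u_j\le L/f$, we obtain
\[
Y\le\frac{2L}fZ+ke^{-L/2}=\frac{2L}fZ+\frac1{kf^2}.
\]
Consequently,
\[
\rho fE(Y^2)\le\frac{8L^2}f\,\rho\Var(Z)+\frac{8L^2k}{f^2}+o(1).
\]
Our assumptions give $L^2/f\to0$ and $L^2k/f^2\to0$. Therefore
\begin{align}\label{eq:low}
\bar v\ge\frac12+(1-o(1))\,\rho\Var(Z)-o(1).
\end{align}
This proves the lemma for $\lambda\le1$.

\emph{The case $\lambda>1$.} Let $\gamma=e^{1-\lambda}$. Since $(Z-\gamma)_+\ge\sum_j(P_j-\gamma)_+$, we have
\[
Z^2=2\gamma Z-\gamma^2+(Z-\gamma)^2\ge2\gamma Z-\gamma^2+\sum_j(P_j-\gamma)_+^2 .
\]
Substituting $u_j=y/f$ gives
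\[
\rho\,E\sum_j(P_j-\gamma)_+^2\ \to\ \int_0^{\lambda-1}(e^{-y}-\gamma)^2dy=\frac12-2\gamma+\left(\lambda+\frac12\right)\gamma^2 .
\]
So $\rho E(Z^2)\ge(1+\gamma^2)/2-o(1)$. Since $\rho(EZ)^2\to1/\lambda$, inequality (\ref{eq:low}) yields $\bar v\ge1-1/\lambda+\gamma^2/2-o(1)$.

\section{Proof of Lemma~\ref{lem:tuned}}\label{app:tuned}

We use the following theorem of Wang and Wang~\cite{WW}. Suppose a distribution on $[y_0,y_1]$ has a monotone density there, and its mean $\mu$ satisfies
\[
y_0+\frac{y_1-y_0}g\le\mu\le y_1-\frac{y_1-y_0}g .
\]
Then there are $g$ random variables, each with this distribution, whose sum is almost surely constant. The two-part rule below follows the form of their optimal coupling.

Choose $b\in[0,1)$ with $L:=\lambda(1-b)<1$, and put $b'=b+g(1-b)$. If $\theta$ is uniform on $[b,b']$, then $e^{-\lambda(\theta-b)}$ has a decreasing density on $[e^{-Lg},1]$ and mean $(1-e^{-Lg})/(Lg)$. Since $L<1$, the theorem applies for all large $g$. Define a timing rule as follows.
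\begin{itemize}
\item With probability $1-b$, all $g$ times are uniform on $[b,b']$, coupled so that $Z_0=e^{-\lambda b}(1-e^{-Lg})/L$.
\item With probability $b$, the time $\theta_0$ is uniform on $[0,b]$, and the other $g-1$ times are independent and uniform on $[b',g]$.
\end{itemize}
The intervals $[0,b]$, $[b,b']$ and $[b',g]$ have lengths $b$, $g(1-b)$ and $(g-1)b$. These are also the expected numbers of times in them, so (\ref{eq:timing}) holds.

Let $g\to\infty$ through powers of two. The times in $[b',g]$ contribute at most $ge^{-\lambda b'}\to0$ to $Z_0$. Thus
\[
E(Z_0)\to\frac1\lambda,\qquad E(Z_0^2)\to\frac{1-e^{-2\lambda b}}{2\lambda}+\frac{e^{-2\lambda b}}{\lambda^2(1-b)},
\]
and the right side of (\ref{eq:limit}) tends to
\[
1-\frac1\lambda+e^{-2\lambda b}\left(\frac1{\lambda(1-b)}-\frac12\right).
\]
For $\lambda<1$, the choice $b=0$ gives $1/2$. For $\lambda\ge1$, letting $b$ decrease to $1-1/\lambda$ gives $v_*(\lambda)$. Fix $b$ and $g$ so that the right side of (\ref{eq:limit}) is at most $v_*(\lambda)+\epsilon/2$.

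Finally, cut $[0,g]$ into cells of length $1/N$, and replace each time by an independent uniform point of its cell. This preserves (\ref{eq:timing}) and changes $Z_0$ by at most $g\lambda/N$. For large fixed $N$, it changes (\ref{eq:limit}) by at most $\epsilon/2$. The new rule is a finite mixture of products of uniform distributions, so it can be sampled in time depending only on $\lambda$ and $\epsilon$.

\end{document}
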